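# A Short Proof that Sampling Detectors Can Be Easier than Counting Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** The behavior of a negative selection algorithm is governed by the *detector sampling distance*: among the detectors that match no training element, the fraction that match a given input. Textor proved that there is a detector type for which this quantity is #P-hard to compute, although consistent detectors can be sampled exactly uniformly in expected polynomial time and the quantity has a fully polynomial time randomized approximation scheme. His proof rests on hardness and exact sampling theorems for graph colorings and on the reduction from approximate counting to sampling. Here, we prove the same theorem without any of these tools. The matching rule fits on one line, and the analysis needs only the #P-completeness of counting satisfying assignments and Chebyshev's inequality.

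## 1 Introduction

The immune system produces T cells with random receptors and discards those that react to the body's own molecules. A reaction by a surviving cell is therefore evidence of something foreign. Forrest et al. [1] turned this principle into a method for anomaly detection, the *negative selection algorithm* (NSA).

An NSA works with a universe $\mathcal U$ of data items and a set $\mathcal P$ of patterns, or detectors, each matching certain items. For training, it draws random detectors and keeps those that match nothing in a given sample of normal data. It then reports an item as anomalous if one of the retained detectors matches it. Both the number of draws per retained detector and the number of detectors required can be exponential. One would therefore like to compute directly the probability that a retained detector matches a given item. This paper concerns the gap between computing that probability and approximating it.

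## 2 Related Work and Our Contribution

Liśkiewicz and Textor [2] showed that an NSA can be simulated without generating detectors when this probability can be computed efficiently. For several string matching rules, compressed representations of the detector set make the necessary counting possible; see [3] for a recent account. Textor [4] proposed sampling as an alternative, and his main theorem says that sampling can succeed where exact computation is #P-hard.

The proof in [4], the only one we know of, encodes a graph of bounded degree as a sample of rooted subgraphs, so that consistent detectors carry valid colorings. Hardness comes from a theorem of Bubley et al. [5], sampling from Huber's exact sampler for colorings [6], and approximation from the theorem of Jerrum et al. [7] on self-reducible problems. Moving from hardness of a count to hardness of a ratio takes an extra detector, which in turn requires a lemma on adding an object to a uniform sampler. Positive examples need a further case analysis.

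Our contribution is a detector type that makes all of these steps unnecessary. It combines two old ideas. The first is to make sets disjoint by tagging their members, as in the Karp–Luby method for DNF counting [8]. The second is folklore: naive sampling approximates any #P function additively (see Bordewich et al. [9]), and adding many dummy solutions turns the additive error into a relative one without making exact counting easier.

## 3 Our Approach

We use the notation of [4] and write "u.a.r." for "uniformly at random". A *detector type* $\mathcal D=(\mathcal P,\mathcal M)$ over $\mathcal U$ consists of a pattern set and a function $\mathcal M:\mathcal P\times\mathcal U\to\{-1,+1\}$, and $\pi$ *matches* $x$ if $\mathcal M(\pi,x)=+1$. A *sample* is a set $S\subseteq\mathcal U\times\{-1,+1\}$. It is *negative* if all its labels are $-1$. The set of *$S$-consistent* detectors is
$$\mathcal D[S]=\{\pi\in\mathcal P:\ \mathcal M(\pi,x)=\ell\text{ for all }(x,\ell)\in S\}.$$
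For a negative sample $S$ and $x\in\mathcal U$, the *detector sampling distance* is
$$\Delta_{\mathcal D}(S,x)=\frac{|\mathcal D[S\cup\{(x,+1)\}]|}{|\mathcal D[S]|}.$$
The denominator will never vanish for our detector types.

The sets $\mathcal U$ and $\mathcal P$ depend on a length parameter $L$. Algorithms receive $L$ in unary and $S$ as a list, and a sampler whose target set is empty must report this. As in [4], a rational-valued function is *#P-hard* if every function in #P can be computed in polynomial time with one call to it. A *fully polynomial time randomized approximation scheme* (FPRAS) receives an additional input $\epsilon\in(0,1]$, runs in time polynomial in the input size and $1/\epsilon$, and with probability at least $3/4$ returns the correct value to within a factor $1+\epsilon$.

**Theorem 1 (Textor [4, Theorem 2]).** *There is a detector type $\mathcal D$, with a matching function computable in polynomial time, such that:*

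1. *computing $\Delta_{\mathcal D}$ is #P-hard;*
2. *for every negative sample $S$ and every $x\in\mathcal U$, one can sample u.a.r. from $\mathcal D[S]$ and from $\mathcal D[S\cup\{(x,+1)\}]$ in expected polynomial time;*
3. *$\Delta_{\mathcal D}$ has an FPRAS.*

The obstacle identified in [4] is that a sample imposes a conjunction of constraints, and a conjunction can be hard to satisfy even when each constraint is easy. We prevent the constraints from interacting by tagging each detector with the only item it may match. Among the detectors with a given tag, a quarter always match that item and half never do, which makes sampling easy. The remaining quarter carries the hard counting problem.

For that problem we take #SAT, counting the satisfying assignments of a Boolean formula. The only result we import is its #P-completeness [10]: every function in #P can be computed in polynomial time with one call to #SAT.

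## 4 Proof of the Main Theorem

We begin with the textbook facts about drawing from a set of constant density.

**Lemma 1 (Dense Subsets).** *Let $A\subseteq B$ be finite sets with $p=|A|/|B|\ge 1/4$, and draw elements of $B$ independently and u.a.r.*

*(a) The first draw that lies in $A$ is uniform on $A$, and it takes at most $4$ draws in expectation.*

*(b) For $\delta>0$ and $m\ge 24/\delta^2$, the fraction $\hat p$ of the first $m$ draws that lie in $A$ satisfies $|\hat p-p|\le\delta p$ with probability at least $7/8$.*

*Proof.* All elements of $A$ are equally likely to be hit first, and the waiting time is geometric with mean $1/p$. The fraction $\hat p$ has mean $p$ and variance $p(1-p)/m$, so Chebyshev's inequality gives $\Pr[\,|\hat p-p|>\delta p\,]\le (1-p)/(pm\delta^2)\le 3/24$. □

*Proof (Theorem 1).* Fix a standard binary encoding of Boolean formulas, in which a formula of length $L$ has $v\le L$ variables. For $x,a\in\{0,1\}^L$, let $R(x,a)=1$ if $x$ encodes a formula that is satisfied by the first $v$ bits of $a$, and let $R(x,a)=0$ otherwise. Put $f(x)=\sum_a R(x,a)$. A formula $x$ has $f(x)/2^{L-v}$ satisfying assignments, so $f$ is #P-hard.

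Define $\mathcal D$ by $\mathcal U=\{0,1\}^L$, $\mathcal P=\mathcal U\times\{0,1\}^L\times\{0,1,2,3\}$, and the rule
$$(y,a,t)\text{ matches }x\quad\Longleftrightarrow\quad y=x\ \text{ and }\ t\le R(x,a).$$
This rule, and hence consistency with a sample, can be checked in polynomial time. We verify the three claims in turn.

*Step 1: Hardness.* The detectors matching $x$ are the $2^L$ triples $(x,a,0)$ and the $f(x)$ triples $(x,a,1)$ with $R(x,a)=1$. Hence
$$\Delta_{\mathcal D}(\emptyset,x)=\frac{2^L+f(x)}{2^{2L+2}},$$
and one call to $\Delta_{\mathcal D}$ yields $f(x)$.

*Step 2: Sampling.* Let $S$ be a negative sample. Detectors with $t\ge2$ match nothing, so
$$q:=\frac{|\mathcal D[S]|}{|\mathcal P|}\ge\frac12 .$$
If $(x,-1)\in S$, then $\mathcal D[S\cup\{(x,+1)\}]$ is empty, and we report this. Otherwise, this set lies in $\mathcal P_x:=\{x\}\times\{0,1\}^L\times\{0,1,2,3\}$. It contains every triple $(x,a,0)$, because such a triple matches $x$ and nothing else. So
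$$p:=\frac{|\mathcal D[S\cup\{(x,+1)\}]|}{|\mathcal P_x|}\ge\frac14 .$$
A uniform element of $\mathcal P$ or $\mathcal P_x$ costs at most $2L+2$ fair coin flips. By Lemma 1(a), drawing from $\mathcal P$, respectively $\mathcal P_x$, until a consistent detector appears gives the two required samplers.

*Step 3: Approximation.* If $(x,-1)\in S$, output the exact value $0$. Otherwise $\Delta_{\mathcal D}(S,x)=2^{-L}p/q$, since $|\mathcal P_x|=2^{-L}|\mathcal P|$. Set $\delta=\epsilon/3$, estimate $p$ and $q$ from $\lceil 24/\delta^2\rceil$ draws each, and output $2^{-L}\hat p/\hat q$ (or $0$ if $\hat q=0$). By Lemma 1(b), with probability at least $3/4$ both estimates have relative error at most $\delta$. As $\delta\le1/3$, the output is then correct to within a factor
$$\frac{1+\delta}{1-\delta}=1+\frac{2\delta}{1-\delta}\le1+\epsilon .$$
The algorithm makes $O(\epsilon^{-2})$ draws and consistency checks, so it is an FPRAS. □

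The coloring construction of [4] has two features that go beyond the statement of the theorem. The following remarks show that neither requires colorings.

*Remark 1 (Hardness Caused by the Sample).* In [4], the count $|\mathcal D[S]|$ is itself #P-hard, and $\Delta_{\mathcal D}(S,x)$ is hard for one fixed item $x$ of each length. Both statements hold for our detector type. We may assume that $0^L$ encodes no formula. If $s$ is a formula and $S=\{(s,-1)\}$, then
$$|\mathcal D[S]|=2^{2L+2}-2^L-f(s)\qquad\text{and}\qquad\Delta_{\mathcal D}(S,0^L)=\frac{2^L}{|\mathcal D[S]|},$$
and either value yields $f(s)$.

*Remark 2 (Rare Consistent Detectors).* In [4], consistent detectors can be so rare that ordinary NSA training takes exponential time. To obtain this as well, add new items $e_1,\dots,e_L$ to $\mathcal U$ and let $\mathcal D'$ have the patterns $(\pi,c)\in\mathcal P\times\{0,1\}^L$. Such a pattern matches an old item if and only if $\pi$ does, and it matches $e_i$ if and only if $c_i=1$.

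For any sample $T$, let $T_0$ be its restriction to the old items. Then $\mathcal D'[T]=\mathcal D[T_0]\times C$, where $C$ consists of the strings whose bits agree with the labels that $T$ gives to the $e_i$. The set $C$ is empty if two of these labels conflict, and otherwise is sampled by flipping a coin for each free bit. So both samplers carry over. For negative $S$, we have $\Delta_{\mathcal D'}(S,x)=\Delta_{\mathcal D}(S_0,x)$ for every old item $x$, while $\Delta_{\mathcal D'}(S,e_i)$ is $0$ if $(e_i,-1)\in S$ and $1/2$ otherwise. Thus $\mathcal D'$ satisfies Theorem 1. Yet only a fraction $2^{-L}$ of its detectors is consistent with $\{(e_1,-1),\dots,(e_L,-1)\}$.

## 5 Outlook

Separating the sampling of detectors from exact counting needs neither Markov chains nor self-reducibility. Like the detector type in [4], however, ours is built for the purpose. It is hard even to count the detectors that match a single item, whereas for the common string matching rules this number does not depend on the item [3]. Our argument says nothing about those rules, nor about the mixing time of the Markov chain for Boolean monomials proposed in [4]. We close with the question that it leaves untouched.

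**Open Problem.** Does Theorem 1 hold for a matching rule used in practice, such as Hamming distance matching or patterns with don't-care symbols?
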